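# The Price of Dropping the Dense Semidefinite Constraint in Affine-Image Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine-image SDP-CROWN makes $\ell_2$ verification scalable by replacing a dense semidefinite constraint with scaled diagonal dominance. We determine how much better a replacement built from small cones can be. We study a bias-free ReLU layer with $n$ inputs and $m$ neurons over a centered Euclidean ball, with nonnegative output specifications. Here the dense constraint certifies at least half of the true radius, while diagonal dominance can lose a factor $n^{1/4}/4$. We give a second-order cone replacement of size $O(mn)$ that loses at most $2n^{1/6}$, and prove that the exponent $1/6$ is optimal. For every $\varepsilon>0$ and infinitely many $n$, there is a layer of quasi-polynomial width on which every relaxation with $\mathrm{poly}(m)$ semidefinite blocks of order $\mathrm{polylog}(n)$ loses $n^{1/6-\varepsilon}$. This includes all linear and second-order cone programs of size $\mathrm{poly}(m)$. The constraints may depend arbitrarily on the weights, but not on the specification. The lower bound is unconditional and survives ReLU branching of polylogarithmic depth.

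## 1 Introduction

Semidefinite programming (SDP) captures the correlations between neurons that matter in $\ell_2$ verification, but large semidefinite blocks are expensive. Chiu, Li, Zhang and Zhang [1], extending SDP-CROWN [2], isolate this expense in one constraint per layer,
$$\sigma I\succeq W^T\operatorname{diag}(\lambda)W.$$
They enforce it through scaled diagonal dominance, a condition representable by second-order cones.

Diagonal dominance treats the right-hand side as an arbitrary symmetric matrix. However, a verifier knows $W$ in advance, and only $\lambda$ changes with the specification. It could use this knowledge to choose better bases, add auxiliary variables, or precompute cuts. This raises the question: *how close can a small relaxation, tailored to the weights, come to the dense constraint?*

We answer it on instances where the dense constraint is tight within a factor of two, so that any larger loss is due to its replacement.

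### 1.1 Contributions

The instances are bias-free layers over a centered ball, with nonnegative specifications. The worst-case loss in certified radius is as follows.

| Relaxation | Radius loss |
|---|---|
| Dense constraint | at most $2$ (by a classical inequality) |
| Diagonal dominance as used in [1] | at least $n^{1/4}/4$ (Section 3) |
| New second-order cone surrogate | at most $2n^{1/6}$ (Theorem 1) |
| Any $\mathrm{poly}(m)$ specification-independent blocks of order $\mathrm{polylog}(n)$ | at least $n^{1/6-\varepsilon}$, at quasi-polynomial width (Corollary 3) |

The last line is the main result.

### 1.2 Related work

Scaled diagonal dominance was developed as a substitute for semidefiniteness by Ahmadi and Majumdar [3]. Blekherman et al. [4] study the error of checking only small principal submatrices, and Maleki et al. [5] build verifiers from $2\times2$ blocks. The verification barriers of [6, 7] concern particular single-neuron and multi-neuron relaxations.

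The closest lower bounds are those of Fawzi [8] and Song and Parrilo [9] for approximating the whole semidefinite cone. As [9] notes, they leave open approximations that exploit the problem data. Braun et al. [10] separate linear from semidefinite formulations using a different spectrahedron. The recent exponential bounds of Kothari and Lin [11] and Pelleriti and Pokutta [12] hold for general SDPs too, so they do not separate small blocks from a dense one.

Our proof uses the factorization view of relaxations [13, 14], hypercontractivity as in [8, 15], and the rescaling idea of [16]. Our splitting of a noise operator over dyadic scales resembles [11, Lemma 3.7]. There it produces factors with small Fourier moments. Here it shows that a signed planting step preserves approximate positivity.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\mathbb S^\kappa_+$ for the positive semidefinite matrices of order $\kappa$. We set $\hat v=v/\|v\|$ and $\hat 0=0$. For functions, $(a\otimes b)(q,v)=a(q)b(v)$. The letter $C$ denotes absolute constants that may change between occurrences.

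## 2 Background

### 2.1 The affine-image bound

Let $W\in\mathbb R^{m\times n}$ have nonzero rows $w_j$. For $c\in\mathbb R^m_+$, let
$$f_\star(c)=\max_{\|x\|\le1}c^T\operatorname{ReLU}(Wx).$$
Suppose $\|\operatorname{diag}(d_z)^{-1}Wx\|\le1$ on the ball. Applied to $-c$ with exact preactivation intervals, Theorem 1 of [1] bounds $f_\star(c)$ by
$$U=\|W^Tg\|+\frac12\Big[\eta+\sigma+\sum_j\Big(\tau_j\|w_j\|+\frac{\phi_j^2}{\lambda_j}\Big)\Big],\tag{1}$$
$$\phi_j=\min\{\tau_j/2-c_j-g_j,\ \tau_j/2+g_j,\ 0\}.$$
Here $g$ is free, $\lambda,\tau,\eta,\sigma\ge0$, we read $0/0=0$, and
$$\sigma I\succeq M(\lambda,\eta):=W^T[\operatorname{diag}(\lambda)-\eta\operatorname{diag}(d_z)^{-2}]W.$$
The *dense* bound takes the least such $\sigma$. The surrogate of [1] requires instead that $\sigma\ge M_{ii}+\sum_{j\ne i}|M_{ij}|\,l_j/l_i$ for all $i$, for some $l>0$.

### 2.2 Block verifiers and radius loss

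An **$(N,\kappa)$-verifier** for $W$ is a function $U$ with an identity
$$U(c)-c^T\operatorname{ReLU}(Wx)=\sum_{i=1}^N\langle\mathsf A_i(c),\mathsf B_i(x)\rangle\qquad(c\in\mathbb R^m_+,\ \|x\|\le1),\tag{2}$$
where $\mathsf A_i,\mathsf B_i$ take values in $\mathbb S^\kappa_+$ and $\mathsf B_i$ is Borel. We call the right-hand side an $(N,\kappa)$-*certificate*. The maps may depend on $W$ in any way and need not be computable.

Consider any relaxation of the layer with $N$ semidefinite constraints of order $\kappa$, and any number of equations and auxiliary variables. Its optimal value, when finite, is an $(N+1,\kappa)$-verifier by conic duality on the minimal face [14]. The matrix $\mathsf B_i(x)$ is the value of the $i$th constraint at a lift of $x$, and $\mathsf A_i(c)$ is its multiplier.

Second-order cones reduce to $\kappa=2$. If $a,b\in\mathbb R^n$ satisfy $\|a\|\le a_0$ and $\|b\|\le b_0$, then
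$$a_0b_0-a^Tb=(a_0-\|a\|)b_0+\|a\|(b_0-\|b\|)+\sum_{i}\big(\|a_{\le i}\|\|b_{\le i}\|-\|a_{<i}\|\|b_{<i}\|-a_ib_i\big).\tag{3}$$
Each summand pairs two points of the three-dimensional Lorentz cone, which is a copy of $\mathbb S^2_+$.

The **loss** of $U$ is $\sup_{c\in\mathbb R^m_+\setminus\{0\}}U(c)/f_\star(c)$. This is a ratio of radii: the property $c^T\operatorname{ReLU}(Wx)\le1$ holds up to radius $1/f_\star(c)$ and is certified up to radius $1/U(c)$.

The bound (1) fits this model. With $z=Wx$,
$$\begin{aligned}U-c^T\operatorname{ReLU}(z)={}&\tfrac12(\sigma-x^TMx)+(\|W^Tg\|+g^Tz)+\tfrac\eta2\big(1-\|\operatorname{diag}(d_z)^{-1}z\|^2\big)\\&+\sum_j\Big[\tfrac{\tau_j}2(\|w_j\|-|z_j|)+\tfrac{(\lambda_j|z_j|+\phi_j)^2}{2\lambda_j}+a_j^+\operatorname{ReLU}(z_j)+a_j^-\operatorname{ReLU}(-z_j)\Big],\end{aligned}\tag{4}$$
where $a_j^+=\tau_j/2-c_j-g_j-\phi_j\ge0$ and $a_j^-=\tau_j/2+g_j-\phi_j\ge0$. All terms after the first use $O(m+n)$ blocks of order two. Under scaled diagonal dominance, $\sigma I-M$ is a sum of positive semidefinite matrices supported on $2\times2$ principal submatrices [3]. The first term then uses $O(n^2)$ such blocks.

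## 3 Looseness in the existing surrogate

An elementary example shows that diagonal dominance can lose $n^{1/4}/4$, even with all multipliers and scalings optimized.

Let $\mathsf H$ be the Sylvester–Hadamard matrix of order $n\ge2$. The first $n/2$ rows of $W$ are an orthonormal basis of its positive eigenspace, and the other $n/2$ rows repeat the first row. The ellipsoid rule of [1] gives $d_z=\|W\|\mathbf 1$, with $\|W\|^2=1+n/2$. Let $c$ be the indicator of the first $n/2$ rows, so $f_\star(c)=\sqrt{n/2}$.

The matrix $X=(2I+\mathsf H)/(2n)$ has trace one and satisfies $2|X_{ij}|\le X_{ii}l_j/l_i+X_{jj}l_i/l_j$ for every $l>0$. Hence the surrogate has $\sigma\ge\langle M,X\rangle$. Every row satisfies $w_j^TXw_j=\varrho^2:=(2+\sqrt n)/(2n)\le1$, and $n\varrho^2\le\|W\|^2$. Thus $\sigma+\eta\ge\varrho^2\sum_j\lambda_j$. Since $2|\phi_j|\ge c_j-\tau_j$,
$$U\ge\frac\varrho2\sum_j(\tau_j+2|\phi_j|)\ge\frac{\varrho n}4\ge\frac{n^{1/4}}4f_\star(c).$$

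## 4 This work: the optimal exponent is 1/6

A better surrogate tests $M$ on the rows of $W$ themselves.

**Theorem 1.** *Let $W\in\mathbb R^{m\times n}$ have nonzero rows. For $\lambda\ge0$ and $M=M(\lambda,0)$, define*
$$\Gamma(\lambda)=\tfrac13n^{-2/3}\operatorname{tr}M+\tfrac23n^{1/3}\max_j\|M\hat w_j\|.$$
*Then $\|M\|\le\Gamma(\lambda)\le n^{1/3}\|M\|$. With $\eta=0$, $\sigma=\Gamma(\lambda)$ and suitable $g,\tau,\lambda$, the bound (1) is an $(O(mn),2)$-verifier with loss at most $2n^{1/6}$. The dense bound has loss at most $2$.*

No small-block verifier has a better exponent.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $r,\ell,t$ be positive integers with $\ell\mid t$, $\ell\ge C_0r\log^2t$ and $t\ge C_0\ell^4$. There is a matrix $W\in\mathbb R^{m\times n}$, with $n=t^{3r}$ and $n\le m\le n^{3t/\ell}$, such that every $(N,\kappa)$-verifier for $W$ with $C_0\kappa^2\log(Nn)\le t$ has loss at least*
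$$\frac{n^{1/6}}{(C_0\ell^4)^r}.$$

**Corollary 3.** *Fix $0<\varepsilon<1/6$ and an integer $J\ge1$. For infinitely many $n$ there is a layer of width $n\le m\le\exp((\log n)^{O(J/\varepsilon)})$ on which every $(N,\kappa)$-verifier with $N\le m^{(\log n)^J}$ and $\kappa\le(\log n)^J$ has loss at least $n^{1/6-\varepsilon}$.*

*Proof.* Take $\ell=r^{3J+2}$, $t=\ell^{\lceil2/\varepsilon\rceil}$ and $r$ large. Then $r\le\log n=O(r\log r)$, and
$$\kappa^2\log(Nn)\le6(\log n)^{3J+1}t/\ell=o(t).$$
Also $(C_0\ell^4)^r\le\ell^{6r}\le n^\varepsilon$ and $\log m\le t$. ∎

To prove Theorem 2, we plant a correlation between the specification and the input. One step adds a random neuron to the specification and moves the input along that neuron's weights. We magnify this correlation far beyond what a probability distribution allows, which produces a signed measure. After smoothing, this measure is almost nonnegative on every product of nonnegative functions. It is therefore almost nonnegative on the right-hand side of (2), although it assigns the network an impossibly large output.

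### 4.1 Integration with bound propagation

The derivation in [1] uses its Gershgorin term only as a nonnegative upper bound on the largest eigenvalue of $M$. With $\eta=0$, that term can be replaced by $\Gamma$ computed from $W\operatorname{diag}(d_x)$, where $d_x$ holds the input semiaxes. This is valid for arbitrary biases and signed specifications, at any layer. With the other parameters fixed, the resulting offset is at least as good as the dense offset for semiaxes $n^{1/6}d_x$.

The factor $n^{1/3}$ in Theorem 1 is also optimal in exponent. Suppose $\sigma(\lambda)\le K\|M(\lambda,0)\|$, and $\sigma(\lambda)-x^TM(\lambda,0)x$ has a certificate with $\mathrm{poly}(m)$ blocks of bounded order. By (4) and Appendix A, this gives a verifier with loss at most $2\sqrt K$. On the layers of Corollary 3, it follows that $K\ge n^{1/3-2\varepsilon}/4$ for large $n$.

### 4.2 Integration with branch-and-bound

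Suppose a verifier splits on ReLU signs to depth at most $s$, choosing the tree after seeing $c$. Suppose also that each possible leaf has its own $(N,\kappa)$-verifier on its cell. There are at most $(2m+1)^s$ possible leaves.

Multiply each leaf's certificate by the indicator that $c$ uses this leaf and the indicator that $x$ lies in its half-open cell. One more block per leaf raises its bound to the maximum over the leaves. Summing gives a $((2m+1)^s(N+1),\kappa)$-verifier. Corollary 3 therefore covers trees of depth $\mathrm{polylog}(n)$.

## Appendix A. Proof of Theorem 1

**The surrogate.** Let $\omega=\max_j\|M\hat w_j\|$. Then
$$\|M\|^3\le\operatorname{tr}M^3=\sum_j\lambda_j\|Mw_j\|^2\le\omega^2\operatorname{tr}M\le\Gamma(\lambda)^3,$$
where the last step is the AM–GM inequality. The upper bound on $\Gamma$ follows from $\operatorname{tr}M\le n\|M\|$ and $\omega\le\|M\|$.

**The loss.** Let $\sigma$ be any surrogate with $\|M\|\le\sigma\le K\|M\|$. We use the little Grothendieck theorem [17]: for vectors $v_j$, there is a probability vector $p$, positive wherever $v_j\neq0$, with
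$$\sum_{j:v_j\ne0}\frac{v_jv_j^T}{p_j}\preceq\frac\pi2\Big(\max_{\|x\|\le1}\sum_j|v_j^Tx|\Big)^2I.$$
For $v_j=c_jw_j$, the maximum is at most $2f_\star$. Also $\|W^Tc\|\le f_\star$. Choose $g=-c/2$, $\tau=0$ and $\lambda_j=\alpha c_j^2/p_j$. Then $\phi=-c/2$, and the best $\alpha>0$ gives
$$U\le\frac{f_\star}2+\frac12\Big(2\pi K\alpha f_\star^2+\frac1{4\alpha}\Big)=\Big(\frac12+\sqrt{\frac{\pi K}2}\Big)f_\star\le2\sqrt K f_\star .$$
Take $K=n^{1/3}$ for $\Gamma$, and $K=1$ for the dense bound.

**The size.** By (4), it suffices to certify $\Gamma(\lambda)-x^TMx$. The number $\Gamma(\lambda)$ is the maximum, over $\sum_j\|y_j\|\le1$, of
$$\Gamma_y(\lambda)=\tfrac13n^{-2/3}\operatorname{tr}M+\tfrac23n^{1/3}\sum_jy_j^TM\hat w_j.$$
Apply the minimax theorem with $\lambda$ in the simplex. For each $\|x\|\le1$, it gives $y=y(x)$ such that $\Gamma_y(\lambda)-x^TMx=\sum_j\lambda_js_j(x)$ with all $s_j(x)\ge0$. The choice can be made semialgebraic, hence Borel. Now
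$$\Gamma-x^TMx=\sum_j\lambda_js_j+\tfrac23n^{1/3}\Big[\omega\Big(1-\sum_j\|y_j\|\Big)+\sum_j\big(\omega\|y_j\|-y_j^TM\hat w_j\big)\Big].$$
By (3), this uses $O(mn)$ blocks of order two. ∎

## Appendix B. Proof of Theorem 2

Auxiliary symbols in this appendix are independent of those above. Set
$$k=t/\ell,\qquad d=t^3,\qquad\delta^2=1/(t\ell^4).$$
For large $C_0$, we have $e^{-k}\le\delta^2\le1/t$.

### B.1 The layer

**Lemma 4.** *There is a probability measure $\nu$, supported on a set $\mathcal W\subset\mathbb R^d\setminus\{0\}$ of at most $d^{2k}$ points, with these properties. It has the moments of $N(0,I_d)$ up to degree $2k$, every $w\in\mathcal W$ has $\|w\|\le t^2$, and $\mathbb E_\nu e^{k\|w\|^2/d}\le e^{2k}$.*

*Proof.* The $2k$-point Gauss rule for $N(0,1)$ is exact up to degree $4k-1$, and its nodes are nonzero and at most $2\sqrt{2k}$ in modulus. Its error is a positive multiple of a value of the $4k$th derivative, so it does not overestimate any even moment [18]. The product of $d$ copies therefore has all the properties except the size bound, since $(1-2k/d)^{-d/2}\le e^{2k}$. Carathéodory's theorem preserves the listed expectations on a subset of at most $\binom{d+2k}{2k}+1\le d^{2k}$ points. ∎

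The rows of $W$ are $\pm w^1\otimes\cdots\otimes w^r$ with $w^i\in\mathcal W$. Thus $n=d^r$ and $m=2|\mathcal W|^r$. Since $\mathcal W$ spans $\mathbb R^d$, we have $n\le m\le n^{3k}$.

We parametrize specifications by counts $q=(q^1,\dots,q^r)\in(\mathbb N^{\mathcal W})^r$, and inputs by $v=(v^1,\dots,v^r)\in(\mathbb R^d)^r$. The specification $c(q)$ gives weight $\prod_iq^i_{w^i}$ to both rows $\pm w^1\otimes\cdots\otimes w^r$. The input is $x(v)=\hat v^1\otimes\cdots\otimes\hat v^r$. Define
$$F(q^i,v^i)=\sum_wq^i_w|w^T\hat v^i|,\qquad h(q^i)=\Big(\|q^i\|_1\Big\|\sum_wq^i_www^T\Big\|\Big)^{1/2}.$$
Then
$$c(q)^T\operatorname{ReLU}(Wx(v))=\prod_iF(q^i,v^i),\qquad f_\star(c(q))\le\prod_ih(q^i).\tag{5}$$
The inequality follows from Cauchy–Schwarz and multiplicativity of the spectral norm.

### B.2 The separating functional

Fix a factor $i$. The operator $T_w$ translates $q^i$ by $e_w$. The operator $S_w$ averages the translations of $v^i$ by $\delta w$ and $-\delta w$. Put
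$$\bar T=\mathbb E_{w\sim\nu}T_w,\qquad\bar S=\mathbb E_{g\sim N(0,I_d)}S_g,$$
$$L=\mathbb E_{w\sim\nu}\big[(T_w-\bar T)\otimes S_w\big],\qquad Q_i=\bar T\otimes\bar S+\frac{t^2}\ell L.$$
Let $G$ average over adding $t^2$ independent samples from $\nu$ to every $q^i$. Let $H$ average over adding $N(0,I_{dr})$ to $v$. All these operators are convolutions, so they commute. Define
$$\Lambda_\star(\Phi)=\big(Q_1^k\cdots Q_r^k(G\otimes H)^t\,\Phi\big)(0,0).$$
This is a finite signed measure with $\Lambda_\star(1)=1$. It is a product over the $r$ factors, and it is supported where every $\|q^i\|_1=d+k$.

**Lemma 5.** *We have $\Lambda_\star(\prod_ih)\le(Cd)^r$ and $\Lambda_\star(\prod_iF)\ge\big(d\sqrt t/(36\ell^4)\big)^r$.*

*Proof.* It suffices to treat one factor. Since $L$ annihilates functions of $q$ alone, the marginal of $q$ is the count vector of $d+k$ independent samples $w_j$. By moment matching, $\mathbb E\operatorname{tr}(\sum_jw_jw_j^T)^k$ equals its Gaussian value. That value is at most $d(Cd)^k$, by the standard norm bound for Gaussian matrices. Hence $\mathbb Eh\le Cd$.

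Next, $(T_w-\bar T)F=|w^T\hat v|-\mathbb E_{w'}|w'^T\hat v|$. This does not depend on $q$, so $L^2F=0$. It is at least $|w^T\hat v|-1$, because $\nu$ is isotropic. Expanding $Q^k$ and dropping the nonnegative leading term gives
$$\Lambda_\star(F)\ge\frac d{\ell^2}\Big(\mathbb E\frac{|w^T(X+\delta w)|}{\|X+\delta w\|}-1\Big),\qquad X\sim N\big(0,(t+(k-1)\delta^2)I_d\big).$$
By symmetry and Chebyshev's inequality, with probability at least $1/3$ we have $w^TX\ge0$, $d/2\le\|w\|^2\le2d$ and $\|X\|^2\le4td$. The ratio is then at least $(\delta d/2)/(3\sqrt{td})=\sqrt t/(6\ell^2)$. Its mean is thus at least $\sqrt t/(18\ell^2)\ge2$, which proves the claim. ∎

The main work is the following positivity statement.

**Proposition 6.** *For all Borel functions $a,b$ with values in $[0,1]$, we have $\Lambda_\star(a\otimes b)\ge-e^{-t/2}$.*

### B.3 Two local estimates

Fix the factor on which $T_w$ and $S_w$ act. For a family of functions $p=(p_w)_{w\in\mathcal W}$, write $\|p\|_\nu=(\mathbb E_\nu p_w^2)^{1/2}$ and $\bar p=\mathbb E_\nu p_w$, both taken pointwise.

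Fix a smooth $\zeta:[0,\infty)\to[0,1]$ with $0\le\zeta'\le1$, equal to the identity on $[0,1/2]$ and constant on $[1,\infty)$. Let $\chi_\eta(y)=y-\eta\zeta(y/\eta)$. This function is nondecreasing, 1-Lipschitz and zero on $[0,\eta/2]$. It satisfies $0\le y-\chi_\eta(y)\le\eta$ and $|\chi_\eta''(y)|\le C/y$.

In both lemmas below, $0\le Z\le1$, $\Delta\ge1$ is an integer, and $\eta\ge e^{-6\Delta}$.

**Lemma 7 (specifications).** *Let $Y=G^\Delta Z$ and $\Psi=\chi_\eta(Y)$. Then $(T_w-\bar T)\Psi=p_w+\beta_w$, where*
$$0\le\beta_w\le T_wY,\qquad\|p\|_\nu\le\frac Ct\,\bar TY,\qquad|\bar p|\le\frac C{t^2}\,\bar TY.$$

*Proof.* Fix $q$ and let $y=\bar TY(q)$. If $y\in\{0,1\}$, take $p=\beta=0$. Otherwise put $\rho_w=T_wY(q)/y$.

Tilt the law of the samples added by $\bar TG^\Delta$ by the density $Z/y$. The tilted law has relative entropy at most $\log(1/y)$. Each of the $t^2\Delta+1$ samples in our factor has marginal density $\rho$. Superadditivity of relative entropy with respect to a product measure gives
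$$\mathbb E_\nu\varphi(\rho)\le\frac{\log(1/y)}{t^2\Delta},\qquad\varphi(\rho)=\rho\log\rho-\rho+1\ge0.\tag{6}$$
Write $\chi_\eta(y\rho_w)-\chi_\eta(y)=\alpha_w+\beta_w$, with $\alpha$ supported on $\{\rho\le8\}$ and $\beta$ on $\{\rho>8\}$. Then $0\le\beta_w\le y\rho_w$.

If $\alpha\ne0$, then $8y>\eta/2$, so $\log(1/y)\le9\Delta$. On $[0,8]$ we have $(\rho-1)^2\le16\varphi(\rho)$. Thus (6) gives $\|\alpha\|_\nu\le12y/t$.

If $\beta_w>0$, then $y\rho_w>\eta/2$ and $\log\rho_w>2$. Hence $\log(1/y)\le\log\rho_w+7\Delta\le5\Delta\log\rho_w$. Also $\varphi(\rho_w)\ge\frac12\rho_w\log\rho_w$, so $\rho_w\log(1/y)\le10\Delta\varphi(\rho_w)$. Thus (6) gives $\bar\beta\le10y/t^2$.

Take $p_w=\alpha_w-\bar\alpha-\bar\beta$. ∎

For the inputs, expand $g\mapsto S_gb(v)$ in Hermite polynomials. Let $\Pi_wb(v)$ be the sum of its components of degrees $1,\dots,k$, evaluated at $g=w$. Set $R_w=S_w-\bar S-\Pi_w$. Both operators are convolutions with finite signed measures. By moment matching,
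$$\|\Pi b\|_\nu^2\le\operatorname{Var}_g(S_gb).\tag{7}$$

**Lemma 8 (inputs).** *Let $Y=H^\Delta Z$ and $\Psi=\chi_\eta(Y)$. Then*
$$\|\Pi\Psi\|_\nu\le\frac Ct\big(\bar SY+e^{-t}\big).$$
*If $\Delta=k$, then also $\|RY\|_\nu\le t^{-1}e^{-k}\bar SY+e^{-t}$.*

*Proof.* Let $0\le\Phi\le1$ be a function on Gaussian space, with mean $y$ and Hermite components $\Phi_l$. Nelson's hypercontractive inequality [19] gives
$$\sum_l\vartheta^l\|\Phi_l\|_2^2\le\|\Phi\|_{1+\vartheta}^2\le y^{2-2\vartheta}\qquad(0<\vartheta\le1).\tag{8}$$
Distinguishing whether $y\ge e^{-2t}$, we also have
$$y^{1-\vartheta}\le e^{2t\vartheta}y+e^{-t}\qquad(0<\vartheta\le1/2).\tag{9}$$

First apply (8) to $Z(v+\sqrt\Delta\,\cdot)$ with $\vartheta=1/\Delta$. Its $l$th component has squared norm $\Delta^l\|\nabla^lY(v)\|_F^2/l!$. Wherever $Y\ge\eta/2$, we obtain
$$\|\nabla Y\|^2+\tfrac12\|\nabla^2Y\|_F^2\le Y^{2-2/\Delta}\le e^{14}Y^2.$$
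The chain rule now gives $\|\nabla^2\Psi\|_F\le CY$ everywhere.

Fix $v$ and put $y=\bar SY(v)$. The function $g\mapsto Y(v+\delta g)$, with the shift in our factor, is the Ornstein–Uhlenbeck smoothing of a function $0\le\Phi\le1$ of mean $y$. Its components are $\rho^l\Phi_l$, where $\rho^2=\delta^2/(\delta^2+\Delta)\le1/t$.

The function $g\mapsto S_g\Psi(v)$ is even, so it has no component of degree one. Therefore
$$\operatorname{Var}_g(S_g\Psi)\le\tfrac12\mathbb E\|\nabla_g^2S_g\Psi\|_F^2\le C\delta^4\,\mathbb EY(v+\delta g)^2\le C\delta^4y^{2-2/t}.$$
The last step is (8). The first claim follows from (7) and (9).

For the second claim, $R_wY(v)=\sum_{l>k,\ l\text{ even}}\rho^l\Phi_l(w)$. Put $\xi=k/d$, so that $\rho^2/\xi\le\delta^2d/k^2=\ell^{-2}$. For the orthonormal Hermite polynomials $\psi_{\mathbf i}$, Mehler's formula reads
$$\Omega(w):=\sum_{\mathbf i}\xi^{|\mathbf i|}\psi_{\mathbf i}(w)^2=(1-\xi^2)^{-d/2}e^{\xi\|w\|^2/(1+\xi)}.$$
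Lemma 4 gives $\mathbb E_\nu\Omega\le e^{3k}$. By Cauchy–Schwarz, which also shows locally uniform convergence of the series, and by (8),
$$|R_wY(v)|^2\le\Omega(w)\sum_{l>k}\ell^{-2l}\|\Phi_l\|_2^2\le\Omega(w)\,\ell^{-k}y^{2-2/\ell}.$$
Now (9) yields $\|RY\|_\nu\le(e^3/\ell)^{k/2}(e^{2k}y+e^{-t})$. This proves the claim, since $\ell\ge e^{11}$ and $e^{-k}\le1/t$. ∎

### B.4 Proof of Proposition 6

Call a signed measure $\Lambda$ **$\mathcal N$-good** if its total variation is at most $\mathcal N$ and
$$\Lambda(G^ua\otimes H^ub)\ge-\mathcal Ne^{k-u}$$
for all integers $0\le u\le t$ and all Borel $0\le a,b\le1$. Write $Q$ for any $Q_i$.

**Claim.** *If $\Lambda$ is $\mathcal N$-good, then $\Phi\mapsto\Lambda(Q\Phi)$ is $t^3\mathcal N$-good.*

The point mass at the origin is $1$-good. Applying the claim $rk$ times gives $\Lambda_\star(a\otimes b)\ge-t^{3rk}e^{k-t}\ge-e^{-t/2}$. It remains to prove the claim.

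The total variation grows by a factor of at most $1+2t^2/\ell\le t^3$, which also settles $u\le k$. Fix $k<u\le t$ and $a,b$, and put
$$\epsilon=\mathcal Ne^{k-u},\qquad A=G^ua,\qquad B=H^ub.$$

**Step 1: costs.** Say that $\sum_{j\le u}G^{u-j}a_j$, with all $a_j\ge0$, has *cost* at most $\sum_je^j\|a_j\|_\infty$. Define costs for $H$ in the same way. Applying goodness at time $u-\max(j,j')$ to each pair of terms gives
$$\Lambda(A'\otimes B')\ge-\epsilon\operatorname{cost}(A')\operatorname{cost}(B').\tag{10}$$

**Step 2: dyadic splitting.** Let $I=\lfloor\log_2u\rfloor+1$ and $j_i=\lfloor u2^{i-I}\rfloor$. Then $j_0=0$, $j_1=1$, $j_I=u$ and $2j_{i-1}\le j_i\le2j_{i-1}+1$. Put $\Delta_i=j_i-j_{i-1}$ and $\eta_i=e^{-3j_i}$, so $\eta_i\ge e^{-6\Delta_i}$. Starting from $Z_0=a$, define
$$Y_i=G^{\Delta_i}Z_{i-1},\qquad\Psi_i=\chi_{\eta_i}(Y_i),\qquad Z_i=Y_i-\Psi_i.$$
Then $0\le Z_i\le\eta_i$ and $0\le\Psi_i\le Y_i\le\eta_{i-1}\le e^{1-j_i}$. For every $1\le i\le I$,
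$$A=\sum_{i'<i}G^{u-j_{i'}}\Psi_{i'}+G^{u-j_i}Y_i=\sum_{i'\le I}G^{u-j_{i'}}\Psi_{i'}+Z_I.\tag{11}$$
Define $Y_i',\Psi_i',Z_i'$ likewise from $b$ and $H$.

The *pieces* of $A$ are the pairs $(j_i,Y_i)$. The pieces of $B$ are the pairs $(j_i,Y_i')$, together with $(0,b)$ and $(k,e^{-k}H^kb)$. For each piece $(j,Y)$ of $A$, we have $Y\le e^{1-j}$, and $A-G^{u-j}Y$ has cost at most $eI$. The same holds for every piece of $B$.

**Step 3: domination.** Take pieces $(j,Y)$ of $A$ and $(j',Y')$ of $B$, and functions with $|p|\le\bar TY$ and $|p'|\le\bar SY'$. Put $\tilde p=G^{u-j}p$ and $\tilde p'=H^{u-j'}p'$. The functions
$$\bar TA\pm\tilde p=\bar T(A-G^{u-j}Y)+G^{u-j}(\bar TY\pm p)$$
have cost at most $3eI$, and so do $\bar SB\pm\tilde p'$. Moreover,
$$\bar TA\otimes\bar SB\pm\tilde p\otimes\tilde p'=\tfrac12\big[(\bar TA+\tilde p)\otimes(\bar SB\pm\tilde p')+(\bar TA-\tilde p)\otimes(\bar SB\mp\tilde p')\big].$$
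Thus (10) gives
$$|\Lambda(\tilde p\otimes\tilde p')|\le\Theta:=\Lambda(\bar TA\otimes\bar SB)+(3eI)^2\epsilon.\tag{12}$$
In particular, $\Theta\ge0$.

Grothendieck's inequality [17] says that a real bilinear form bounded by $\Theta$ on scalar functions of modulus at most one is bounded by $2\Theta$ on Euclidean-valued functions of norm at most one. Absorb $\bar TY$ and $\bar SY'$ into the form. For families with $\|p\|_\nu\le\bar TY$ and $\|p'\|_\nu\le\bar SY'$, we obtain
$$\big|\mathbb E_\nu\Lambda(G^{u-j}p_w\otimes H^{u-j'}p'_w)\big|\le2\Theta.\tag{13}$$

**Step 4: the planting term.** By (11) and Lemma 7,
$$(T_w-\bar T)A=\sum_iG^{u-j_i}(p_{i,w}+\beta_{i,w})+(T_w-\bar T)Z_I.$$
On the input side,
$$S_wB=H^u\bar Sb+\sum_iH^{u-j_i}\Pi_w\Psi_i'+\Pi_wZ_I'+H^{u-k}R_wH^kb.$$
A vector of norm at most $s+s'$ splits radially into vectors of norms at most $s$ and $s'$. Hence Lemma 8 and (7) give
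$$S_wB=H^u\bar Sb+\sum_{(j',Y')}H^{u-j'}p'_w+E_w,\qquad\|p'\|_\nu\le\frac Ct\bar SY',\quad\|E\|_\nu\le CIe^{-u}.$$
The sum runs over the $I+1$ pieces of $B$ other than $(0,b)$, each with its own family $p'$.

We now bound the contributions to $\Lambda(L(A\otimes B))$.

- The family $p_i$ meets $H^u\bar Sb$ only through its mean $\bar p_i$. By (12), this contributes at least $-C\Theta/t^2$.
- By (13), each pair $p_i,p'$ contributes at least $-C\Theta/t^2$.
- The function $G^{u-j_i}\beta_{i,w}$ has cost at most $e$, and $S_wB=H^uS_wb$ has cost at most $1$. By (10), their product contributes at least $-e\epsilon$.
- By the total variation bound, the terms containing $E$ or $Z_I$ contribute at least $-CI^2\epsilon$ in all.

Therefore $\Lambda(L(A\otimes B))\ge-CI^2(\Theta/t^2+\epsilon)$. Since $\ell\ge CI^2$,
$$\Lambda(Q(A\otimes B))\ge\Lambda(\bar TA\otimes\bar SB)-\Theta-t^2\epsilon=-\big((3eI)^2+t^2\big)\epsilon\ge-t^3\epsilon.$$
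This proves the claim and the proposition. ∎

### B.5 Proof of Theorem 2

Let an $(N,\kappa)$-verifier have finite loss $D$. Restrict $q$ to the finite set where every $\|q^i\|_1=d+k$. By (2) and (5),
$$\Sigma(q,v)=D\prod_ih(q^i)-\prod_iF(q^i,v^i)$$
has an $(N+1,\kappa)$-certificate. Since $h\le2dt^2\le d^2$, we have $\Sigma\le Dn^2$.

Consider one term $\langle\mathsf A(q),\mathsf B(v)\rangle\le1$ of $\Sigma/(Dn^2)$. Compress both factors to the span of the ranges of the $\mathsf A(q)$. Choose $\bar{\mathsf A}$ of maximum determinant in the convex hull of the $\mathsf A(q)$. Apply opposite congruences to the two factors so that $\bar{\mathsf A}$ becomes the identity. First-order optimality gives $\operatorname{tr}\mathsf A(q)\le\kappa$. Convexity gives $\operatorname{tr}\mathsf B(v)=\langle\bar{\mathsf A},\mathsf B(v)\rangle\le1$.

Let $\theta=1/(16\kappa^3Nn^2)$. Round the entries of $\mathsf A(q)$ to the nearest multiples of $\theta$, and add $\kappa\theta$ to the diagonal. The result $\mathsf A'(q)$ is positive semidefinite, has norm at most $2\kappa$, and takes at most $(3\kappa/\theta)^{\kappa^2}$ values. Splitting according to that value writes $\langle\mathsf A',\mathsf B\rangle$ as a sum of nonnegative products. Proposition 6 gives
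$$\Lambda_\star(\langle\mathsf A',\mathsf B\rangle)\ge-2\kappa(3\kappa/\theta)^{\kappa^2}e^{-t/2}.$$

For $|a|,|b|\le1$, we have $1\pm a\otimes b=\frac12[(1+a)\otimes(1\pm b)+(1-a)\otimes(1\mp b)]$. Proposition 6 then gives $|\Lambda_\star(a\otimes b)|\le2$. The entries of $\mathsf A-\mathsf A'$ are at most $2\kappa\theta$ in modulus, so
$$|\Lambda_\star(\langle\mathsf A-\mathsf A',\mathsf B\rangle)|\le4\kappa^3\theta.$$

Sum over the at most $2N$ terms. Since $C_0\kappa^2\log(Nn)\le t$,
$$\Lambda_\star(\Sigma)\ge-2NDn^2\Big[2\kappa(3\kappa/\theta)^{\kappa^2}e^{-t/2}+4\kappa^3\theta\Big]\ge-D.$$
By Lemma 5,
$$D\big((Cd)^r+1\big)\ge\Big(\frac{d\sqrt t}{36\ell^4}\Big)^r.$$
As $t^{r/2}=n^{1/6}$, the theorem follows. ∎

## Appendix C. Limitations

The hard layers have quasi-polynomial width, and the best exponent for $m=\mathrm{poly}(n)$ remains open. The lower bound allows constraints to be selected from a fixed pool after seeing $c$, provided the whole pool is counted in $N$. It does not cover unrestricted specification-dependent constraints, such as eigenvector cuts, or branching trees of arbitrary depth.

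With biases or signed specifications, our surrogate is compared only with the dense bound at $\eta=0$, which may itself be loose. All results concern worst-case formulation size. We make no claim about running time or accuracy on trained networks.
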